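# How many edges does a stationary graphical Matérn process need on a bounded domain?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical Gaussian process imposes a conditional independence graph on $q$ spatial variables while keeping the marginal law of each. We determine how many edges are needed if nothing is to be lost on a bounded study region with nonempty interior. Consider stationary Gaussian processes on $\mathbb R^d$ with Matérn components whose coherence matrices are Lipschitz in frequency and have eigenvalues at least $\delta\in(0,1/2]$. Put

$$
\kappa=\min\{\delta^{-2}\log(2+q\delta^5),\ (q/\delta)^{1/3},\ q^{1/2}\}.
$$

Every such process has exactly the same law on the region as a stationary graphical Gaussian process on $\mathbb R^d$ with the same marginals, on one fixed decomposable graph with $O(q\kappa)$ edges. This order is sharp for all $q$ and $\delta$. For one isotropic process in the class, a single path on the region almost surely rules out every stationary graphical process with Matérn marginals and nonsingular spectral density, on every graph with fewer than $cq\kappa$ edges. All constants are absolute. A decomposable graph serves for every $\delta>0$ if and only if all its separators have at least $\lfloor q^{1/2}\rfloor$ vertices.

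## 1. Introduction

Spatial studies often record many outcomes over one bounded region $\mathcal D\subset\mathbb R^d$. Their dependence is usually modelled by a latent $q$-variate Gaussian process (GP) $w=(w_1,\ldots,w_q)^{\mathrm T}$. The multivariate Matérn model (Gneiting et al., 2010; Apanasovich et al., 2012) gives each component its own variance, range and smoothness, but it specifies all $q(q-1)/2$ pairs.

Dey, Datta and Banerjee (2022) replace this dense specification by a *graphical Gaussian process* (GGP). Components that are not adjacent in a given graph are conditionally independent as processes, and each component keeps its Matérn law. They obtain a stationary GGP by applying covariance selection (Dempster, 1972) at every frequency, and a tractable nonstationary one by stitching. Other constructions have since been given by Peruzzi (2026), Chen et al. (2026) and Dey, Manna and Geoga (2026).

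These constructions leave open what the graph costs. Dey et al. (2022) observe bias in the cross-covariances of pairs left out of the graph, and remark that it is difficult to bound. We ask when such bias is forced by the three requirements of stationarity, Matérn marginals and a graph. For a Gaussian vector it is always forced, since only the complete graph represents all correlation matrices near the identity.

For processes the answer is different. Order $q\log q$ edges suffice to reproduce exactly on $\mathcal D$ all cross-covariances of any well-conditioned multivariate Matérn process, including those of the omitted pairs. We work with a larger class, described by a lower bound $\delta$ on the eigenvalues of a Lipschitz coherence matrix. Our main result gives the number of edges that this class needs, up to absolute constants, for every $q$ and every $\delta\le1/2$. There are three regimes. A decomposable graph is optimal in each, although the lower bound covers all graphs and lets the graph be chosen after the process.

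Shah and Peters (2020) and Lundborg et al. (2022) show that a conditional independence hypothesis can be untestable, in the latter case even for Gaussian functional data. Our result locates the edge density at which a whole graph can become untestable, when stationarity and Matérn marginals are imposed.

The closest mathematical work concerns low-rank correlation matrices. The scale $q^{1/2}$ is the largest rank of an extreme correlation matrix (Li and Tam, 1994). The scale $\delta^{-2}\log q$ is familiar from random projection (Johnson and Lindenstrauss, 1984; So et al., 2008). Grothendieck inequalities measure the loss from restricting the rank to one (Alon et al., 2006) or to larger values (Briët et al., 2014). In those inequalities a graph indexes the terms of an objective, whereas ours constrains an inverse. We know of no earlier result giving the intermediate scale $(q/\delta)^{1/3}$, or a lower bound of this kind for sparse inverses.

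## 2. Method

### 2.1. Stationary graphical Matérn processes

All processes are real, centred and Gaussian, and $q\ge2$. For a stationary process on $\mathbb R^d$ write

$$
\operatorname{cov}\{w_i(s+h),w_j(s)\}=\int e^{\mathrm i\omega^{\mathrm T}h}\{f_i(\omega)f_j(\omega)\}^{1/2}R_{ij}(\omega)\,d\omega .
$$

The process has *Matérn marginals* if $f_i(\omega)\propto(\phi_i^2+\|\omega\|^2)^{-\nu_i-d/2}$ with $\phi_i,\nu_i>0$. Its *coherence matrix* $R(\omega)$ is Hermitian and positive semidefinite, has unit diagonal, and satisfies $R(-\omega)=\overline{R(\omega)}$. Any measurable $R$ with these properties defines a process. The process is isotropic when $R$ is real and radial.

Let $G$ be a graph on $\{1,\ldots,q\}$ with edge set $E$.

**Definition 1.** A *stationary graphical Matérn process* on $G$ is a stationary GP on $\mathbb R^d$ with Matérn marginals and almost everywhere nonsingular coherence, in which any two nonadjacent components are conditionally independent given all other components on $\mathbb R^d$.

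The residual of a pair given the other components has as its spectral density a Schur complement. So the last requirement says that $\{R(\omega)^{-1}\}_{ij}=0$ almost everywhere for nonadjacent $i\ne j$ (Dahlhaus, 2000, Theorem 2.4; Dey et al., 2022).

**Definition 2.** The class $\mathcal P(\delta)$ consists of stationary GPs with Matérn marginals whose coherence is Lipschitz and satisfies $R(\omega)\succeq\delta I$ for all $\omega$. A graph $G$ *reproduces* $w$ on $\mathcal D$ if some stationary graphical Matérn process on $G$ has the same marginal covariance functions as $w$ on $\mathbb R^d$ and the same joint law as $w$ on $\mathcal D$.

The coherence of a valid multivariate Matérn process has bounded derivatives of all orders. For such a process only the eigenvalue bound needs checking.

### 2.2. The number of edges

Define

$$
\kappa(q,\delta)=\min\left\{\frac{\log(2+q\delta^5)}{\delta^2},\ \Big(\frac q\delta\Big)^{1/3},\ q^{1/2}\right\}. \tag{1}
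$$

The separators of a decomposable graph are those of a perfect sequence of its cliques. A disconnected graph has an empty separator, and a complete graph has none.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $q\ge2$ and $0<\delta\le1/2$, and let $\mathcal D\subset\mathbb R^d$ be bounded with nonempty interior.*

*(a) If $G$ is decomposable and all its separators have at least $c_2\kappa(q,\delta)$ vertices, then $G$ reproduces every $w\in\mathcal P(\delta)$ on $\mathcal D$. The reproducing process can be taken isotropic when $w$ is isotropic.*

*(b) For any prescribed Matérn marginals there are an isotropic $w\in\mathcal P(\delta)$ with those marginals and an event, determined by one path on $\mathcal D$, that has probability one under $w$. This event has probability zero under every stationary graphical Matérn process, whatever its Matérn parameters, on every graph with fewer than $c_1q\kappa(q,\delta)$ edges.*

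The *band graph* of width $k$ joins $i$ and $j$ when $0<|i-j|\le k$. It is the moral graph of an autoregression of order $k$. It is decomposable, its separators have size $k$, and it has at most $qk$ edges. Thus the least number of edges needed to reproduce $\mathcal P(\delta)$ is of order $q\kappa(q,\delta)$. Table 1 lists the regimes.

*Table 1. Order of the number of edges needed to reproduce $\mathcal P(\delta)$, for $\delta\le1/2$.*

| Eigenvalue bound | Number of edges |
|---|---|
| $\delta\ge q^{-1/5}$ | $q\,\delta^{-2}\log(2+q\delta^5)$ |
| $q^{-1/2}\le\delta\le q^{-1/5}$ | $q^{4/3}\delta^{-1/3}$ |
| $\delta\le q^{-1/2}$ | $q^{3/2}$ |

In part (a) the two laws on $\mathcal D$ are equal. Hence all likelihoods and predictive distributions within $\mathcal D$ agree, with or without a nugget or misaligned sites. This is consistent with the uniqueness in Theorem 1 of Dey et al. (2022), which prescribes the edge cross-covariances at every lag. We prescribe all cross-covariances at the lags occurring in $\mathcal D$, and only the marginals beyond them.

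Proofs of all results are in the Supplementary Materials.

### 2.3. From processes to correlation matrices

Let $\mathcal E$ be the set of complex $q\times q$ correlation matrices, and put

$$
\mathcal E_\delta=\{R\in\mathcal E:R\succeq\delta I\}=\delta I+(1-\delta)\mathcal E .
$$

Let $\mathcal M_G$ consist of the nonsingular $R\in\mathcal E$ whose inverse vanishes at nonadjacent pairs, and let $\mathcal H_G$ be its closed convex hull. Interiors are taken among Hermitian matrices with unit diagonal. The *real versions* of these sets are defined in the same way from real matrices.

Two tools pass between processes and these sets. The first lets the coherence oscillate rapidly within $\mathcal M_G$ about a prescribed average. The device of a loop with a prescribed mean comes from convex integration (Gromov, 1986). We add a fixed-point correction so that the laws agree exactly.

**Proposition 1.** *Let $w$ be stationary with Matérn marginals. Suppose that its coherence is Lipschitz and takes values in a compact subset of the interior of $\mathcal H_G$. Then $G$ reproduces $w$ on every bounded $\mathcal D$, by a process in $\mathcal P(\delta')$ for some $\delta'>0$. If $w$ is isotropic and the hypothesis holds for the real version of $\mathcal H_G$, this process can be taken isotropic. If the coherence of $w$ has bounded derivatives of all orders, the new cross-covariances decay faster than every power of the lag.*

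The second recovers averages of the coherence from one path, without any smoothness of the cross-spectra. Write $e_1$ for the first coordinate vector.

**Lemma 1.** *Let $\mathcal D$ have nonempty interior. There are statistics $\hat R_j$ of the path on $\mathcal D$, and absolutely continuous probability measures $\pi_j$ with $\pi_j\{\omega:\|\omega-4^je_1\|\le4^{j-1}\}\to1$, such that*

$$
\hat R_j-\int R(\omega)\,\pi_j(d\omega)\to0\quad\text{almost surely}
$$

*for every stationary GP with Matérn marginals. Neither $\hat R_j$ nor $\pi_j$ depends on the process.*

The main work is therefore to find how many edges are needed for $\mathcal H_G$ to contain $\mathcal E_\delta$.

## 3. Highly multivariate graphical correlation matrices

### 3.1. Decomposable variable graphs

Let $\mathcal R_k$ be the convex hull of the correlation matrices of rank at most $k$. It is compact.

**Lemma 2.** *If $G$ is decomposable and all its separators have at least $k$ vertices, then $\mathcal R_k\subset\mathcal H_G$. The same holds for the real versions.*

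**Proposition 2.** *There is an absolute constant $c_2$ such that $\mathcal E_{\delta/2}\subset\mathcal R_k$ whenever $0<\delta\le1/2$ and $k\ge c_2\kappa(q,\delta)$. The same holds for the real versions.*

We lower the rank repeatedly by a matrix version of the constrained random walk of Lovett and Meka (2015). Each reduction disturbs the unit diagonal, that is, the marginals. Small disturbances are absorbed by shrinkage. Large ones are removed by rescaling individual variables, and the walk is constrained so that this rescaling is cheap. Balancing the two repairs gives the first two terms of (1).

### 3.2. Arbitrary variable graphs

A sparse graph need not have small balanced separators, and matrices in $\mathcal M_G$ have full rank and can be arbitrarily ill-conditioned. The lower bound therefore uses the number of edges directly. The equations $KB=M$, with $K$ a sparse precision matrix, are linear in $K$ and in $B$ separately. This bounds the degree of the variety of solutions, and hence its metric entropy. For the general principle that degree controls entropy, see Yomdin and Comte (2004).

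We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $n$ be an integer with $q+2|E|\le c_0qn$ and $n^2\le c_0q$. Then there is a real $q\times n$ matrix $V$, consisting of $\lfloor q/(2n)\rfloor$ stacked orthogonal $n\times n$ matrices followed by zero rows, such that*

$$
\|R^{1/2}V\|_*\le q/1000\qquad\text{for all }R\in\mathcal M_G .
$$

**Proposition 3.** *There is an absolute constant $c_1>0$ such that, if $0<\delta\le1/2$ and $\mathcal H_G$ contains every real matrix in $\mathcal E_\delta$, then $|E|\ge c_1q\kappa(q,\delta)$.*

The proof turns $V$ into a linear inequality valid on $\mathcal M_G$. Labelling replicated vertices by points of a sphere and penalizing departures from linearity follows the rank-one argument of Alon et al. (2006). Lemma 3 takes the place of the rank constraint.

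## 4. Extensions

### 4.1. Graphs that lose nothing

Fix the Matérn marginals and a bounded $\mathcal D$ with nonempty interior. Call $G$ *lossless* if it reproduces on $\mathcal D$ every process in $\bigcup_{\delta>0}\mathcal P(\delta)$ with these marginals. For decomposable graphs the threshold is exact.

**Theorem 2.** *In a lossless graph, no set of fewer than $\lfloor q^{1/2}\rfloor$ vertices separates two other vertices. A decomposable graph is lossless if and only if all its separators have at least $\lfloor q^{1/2}\rfloor$ vertices. The least number of edges of a lossless graph lies between $q\lfloor q^{1/2}\rfloor/2$ and $q\lfloor q^{1/2}\rfloor$.*

For $q\ge3$ the complete graph with one edge removed is lossless. So no amount of data from $\mathcal D$ on a process in these classes can establish any particular edge, if Definition 1 is the only assumption. By Theorem 1(b), one path can nevertheless establish that there are many edges.

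### 4.2. Rank-constrained Grothendieck inequalities

The two matrix bounds also give the rank needed in the inequality of Briët et al. (2014) for the complete graph.

**Corollary 1.** *Let $0<\delta\le1/2$. Let $k$ be the least integer such that every real symmetric $q\times q$ matrix $A$ with zero diagonal satisfies*

$$
\max_{u_i\in S^{k-1}}\sum_{i,j}A_{ij}u_i^{\mathrm T}u_j\ \ge\ (1-\delta)\max_{u_i\in S^{q-1}}\sum_{i,j}A_{ij}u_i^{\mathrm T}u_j .
$$

*Then $c_1\kappa(q,\delta)\le k\le\lceil c_2\kappa(q,\delta)\rceil$.*

## 5. Discussion

At any fixed $\delta\le1/2$, cliques of logarithmic size remove all loss on the study region, and no graph with average degree $o(\log q)$ does so. Decomposability, usually assumed for computational reasons, costs at most a constant factor in the number of edges.

These results concern what the model class can represent, and they do not give a faster likelihood. The construction uses dependence at lags longer than those in $\mathcal D$, so it matters that Definition 1 conditions on all of $\mathbb R^d$. The lower bound uses stationarity and does not cover nonstationary GGPs. We have not bounded the range of the reproducing process or its eigenvalue bound $\delta'$. Finding the number of edges needed when those quantities are also constrained remains open.

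## References

Alon, N., Makarychev, K., Makarychev, Y. and Naor, A. (2006). Quadratic forms on graphs. *Invent. Math.* **163**, 499–522.

Apanasovich, T. V., Genton, M. G. and Sun, Y. (2012). A valid Matérn class of cross-covariance functions for multivariate random fields with any number of components. *J. Am. Statist. Assoc.* **107**, 180–193.

Briët, J., de Oliveira Filho, F. M. and Vallentin, F. (2014). Grothendieck inequalities for semidefinite programs with rank constraint. *Theory Comput.* **10**, 77–105.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Chen, B., Yarger, D. and Bhadra, A. (2026). Penalized likelihood inference in highly multivariate sparse spectral graphical Gaussian processes. arXiv:2611.00467.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.

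Dempster, A. P. (1972). Covariance selection. *Biometrics* **28**, 157–175.

Dey, D., Datta, A. and Banerjee, S. (2022). Graphical Gaussian process models for highly multivariate spatial data. *Biometrika* **109**, 993–1014.

Dey, D., Manna, A. and Geoga, C. J. (2026). Bigraphical Matérn–Whittle (BMW) processes for fast inference of big multivariate spatial data on general domains. arXiv:2609.01950.

Gneiting, T., Kleiber, W. and Schlather, M. (2010). Matérn cross-covariance functions for multivariate random fields. *J. Am. Statist. Assoc.* **105**, 1167–1177.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26**, 189–206.

Li, C.-K. and Tam, B.-S. (1994). A note on extreme correlation matrices. *SIAM J. Matrix Anal. Appl.* **15**, 903–908.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* **44**, 1573–1582.

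Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Statist. Soc. B* **84**, 1821–1850.

Morgan, A. and Sommese, A. (1987). A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Appl. Math. Comput.* **24**, 101–113.

Peruzzi, M. (2026). Partial correlation networks of Gaussian processes. arXiv:2604.09953.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514–1538.

So, A. M.-C., Ye, Y. and Zhang, J. (2008). A unified theorem on SDP rank reduction. *Math. Oper. Res.* **33**, 910–920.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

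# Supplementary Materials

## S1. Proofs

We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$. In the first two proofs, $O(\cdot)$ may depend on the process, the graph and $\mathcal D$. We use the following published results.

**F1** (Brown, 1986, Theorem 3.6). For the natural exponential family generated by a compactly supported probability measure whose convex support has nonempty interior, the mean map is a smooth diffeomorphism onto that interior.

**F2** (Li and Tam, 1994). A correlation matrix that is the Gram matrix of vectors $u_i$ spanning $\mathbb C^r$ is extreme in $\mathcal E$ if and only if the matrices $u_iu_i^*$ span the Hermitian $r\times r$ matrices. The real analogue also holds. Thus extreme points have $r^2\le q$ in the complex case and $r(r+1)/2\le q$ in the real case.

**F3** (Morgan and Sommese, 1987). A system of $N$ polynomial equations on $\mathbb C^s\times\mathbb C^{N-s}$, each of degree at most one in each group of variables, has at most $\binom Ns$ isolated solutions.

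**F4** (Chirka, 1989, Chapter 3). Let $X\subset\mathbb C^N$ be an irreducible algebraic variety of dimension $s$. Let $b_s(r)$ be the volume of a ball of radius $r$ in $\mathbb C^s$. The $2s$-dimensional volume of $X$ in any ball of radius $r$ is at most $\deg(X)\,b_s(r)$. It is at least $b_s(r)$ if the centre lies on $X$.

**F5** (Vershynin, 2018, Theorem 8.3.23). For a class of sets of Vapnik–Chervonenkis dimension at most $v$, the expected maximal difference between empirical and true probabilities, from $N$ independent points, is $\lesssim(v/N)^{1/2}$.

### Proof of Proposition 1

*Step 1: a loop with prescribed mean.* A convex set and its closure have the same interior. By compactness, the closure of the range of $R$ lies in the interior of the convex hull of finitely many $R_l\in\mathcal M_G$.

Take smooth $1$-periodic functions $b_l$ with values in $[0,1]$, each attaining $1$, whose supports modulo $1$ are disjoint subsets of $(0,1/2)$. Put

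$$
K(t)=I+\sum_l\big\{b_l(t)(R_l^{-1}-I)+b_l(-t)(\bar R_l^{-1}-I)\big\}.
$$

Let $\Xi(t)$ be $K(t)^{-1}$ rescaled to unit diagonal. This is a smooth loop in $\mathcal M_G$ through all the $R_l$, and $\Xi(-t)=\overline{\Xi(t)}$. Let $\mathcal O$ be the interior of its convex hull.

By F1, each $X\in\mathcal O$ equals $\int_0^1\Xi(t)p_X(t)\,dt$ for a unique density $p_X(t)\propto\exp[\operatorname{tr}\{\Lambda\Xi(t)\}]$, with $\Lambda$ Hermitian and of zero diagonal. This density is smooth in $(X,t)$. Uniqueness gives $p_{\bar X}(t)=p_X(-t)$. Set $P_X(t)=\int_0^tp_X$ and $\Gamma(X,\theta)=\Xi\{P_X^{-1}(\theta)\}$. Then $\Gamma$ is smooth and $1$-periodic in $\theta$, and

$$
\int_0^1\Gamma(X,\theta)\,d\theta=X,\qquad \Gamma(\bar X,-\theta)=\overline{\Gamma(X,\theta)}. \tag{S1}
$$

*Step 2: a smoothing operator.* Let $\chi$ be real, smooth, radial and compactly supported, with $\chi=1$ on $\mathcal D-\mathcal D$. Write $\chi(h)=\int e^{\mathrm i\omega^{\mathrm T}h}g(\omega)\,d\omega$, so that $g$ is a real radial Schwartz function. Put $s_{ij}=(f_if_j)^{1/2}$. For a bounded matrix function $Y$ define

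$$
(\mathcal SY)_{ij}(\omega)=\int k_{ij}(\omega,\xi)Y_{ij}(\xi)\,d\xi,\qquad k_{ij}(\omega,\xi)=g(\omega-\xi)\frac{s_{ij}(\xi)}{s_{ij}(\omega)} .
$$

For Matérn densities the ratio is bounded by a polynomial in $\|\omega-\xi\|$, and all derivatives of $\log s_{ij}$ are bounded. Hence $k_{ij}$ and each of its derivatives are $O\{(1+\|\omega-\xi\|)^{-d-1}\}$. The convolution theorem gives

$$
\int e^{\mathrm i\omega^{\mathrm T}h}s_{ij}(Y-\mathcal SY)_{ij}\,d\omega=\{1-\chi(h)\}\int e^{\mathrm i\omega^{\mathrm T}h}s_{ij}Y_{ij}\,d\omega . \tag{S2}
$$

*Step 3: the correction.* Choose $\epsilon_0>0$ so that the closed $\epsilon_0$-neighbourhood of the range of $R$ lies in $\mathcal O$. Let $\mathcal Y$ be the set of $1$-Lipschitz functions $v$ from $\mathbb R^d$ to the Hermitian matrices with zero diagonal, such that $\|v\|\le\epsilon_0$ and $v(-\omega)=\overline{v(\omega)}$. This set is convex, and compact for locally uniform convergence. Put $\psi(\omega)=\omega_1$. In the isotropic case use real matrices throughout, restrict to radial $v$, and put $\psi(\omega)=(1+\|\omega\|^2)^{1/2}$.

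For $a>0$ let

$$
Y_v=\Gamma(R+v,a\psi)-R-v .
$$

We claim that $\mathcal SY_v$ and its gradient tend to zero as $a\to\infty$, uniformly in $\omega$ and in $v\in\mathcal Y$. By (S1), the function $\Psi(X,\theta)=\int_0^\theta\{\Gamma(X,u)-X\}\,du$ is smooth and periodic in $\theta$. With $b=\nabla\psi/\|\nabla\psi\|^2$, the chain rule gives, almost everywhere,

$$
Y_v=a^{-1}\,b\cdot\nabla\{\Psi(R+v,a\psi)\}+O(\|b\|/a).
$$

Split the integral defining $\mathcal SY_v$ by a smooth cutoff at $\|\xi\|$ of order $\epsilon$. The inner part is $O(\epsilon^d)$. On the outer part $b$ and its derivatives are bounded, so integration by parts gives $O_\epsilon(1/a)$. The same argument applies with $\nabla_\omega k_{ij}$ in place of $k_{ij}$. Letting $a\to\infty$ and then $\epsilon\to0$ proves the claim.

The map $v\mapsto-\mathcal SY_v$ preserves the required symmetries, so it sends $\mathcal Y$ into itself for large $a$. It is continuous by dominated convergence and equicontinuity. The Schauder–Tychonoff theorem gives a fixed point $v=-\mathcal SY_v$.

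Set $\tilde R=\Gamma(R+v,a\psi)$. This is a Lipschitz coherence matrix with values on the compact loop $\Xi\subset\mathcal M_G$. With the same $f_i$, it defines a stationary graphical Matérn process in some $\mathcal P(\delta')$. Since $\tilde R-R=Y_v-\mathcal SY_v$, equation (S2) shows that the two covariance functions agree on $\mathcal D-\mathcal D$.

Finally, $v=-\mathcal SY_v$ has bounded derivatives of all orders. If $R$ does too, then all derivatives of $s_{ij}\tilde R_{ij}$ are integrable, which gives the stated decay. ∎

### Proof of Lemma 1

Take a smooth real $\zeta$ supported in a ball inside $\mathcal D$. Put $\hat\zeta(\xi)=\int\zeta(s)e^{\mathrm i\xi^{\mathrm T}s}ds$, and normalize so that $\int|\hat\zeta|^2=1$. For $l=1,\ldots,2^j$ set

$$
\omega_l=(4^j+l)e_1,\qquad Z_l=\int\zeta(s)e^{-\mathrm i\omega_l^{\mathrm T}s}w(s)\,ds .
$$

Let $\hat R_j$ be $\sum_lZ_lZ_l^*$ rescaled to unit diagonal. Let $\pi_j$ have density $2^{-j}\sum_l|\hat\zeta(\xi-\omega_l)|^2$. It concentrates as stated.

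Divide the $i$th coordinate of every $Z_l$ by $f_i(4^je_1)^{1/2}$, which does not change $\hat R_j$. The ratio $f_i(\pm\omega_l+\xi)/f_i(4^je_1)$ is bounded by a fixed polynomial in $\|\xi\|$. For each $\xi$ it tends to $1$, uniformly in $l$. Dominated convergence gives

$$
\mathbb E\Big(2^{-j}\sum_lZ_lZ_l^*\Big)=\int R\,d\pi_j+o(1).
$$

The same polynomial bound and the rapid decay of $\hat\zeta$ show that all entries of $\mathbb E Z_lZ_{l'}^*$ and $\mathbb E Z_lZ_{l'}^{\mathrm T}$ are $O\{(1+|l-l'|)^{-1}\}$. By Isserlis' formula, each entry of $2^{-j}\sum_lZ_lZ_l^*$ has variance $O(2^{-j})$. Its deviation from its mean therefore tends to zero almost surely. The diagonal tends to $1$, so rescaling has no effect in the limit. ∎

### Proof of Lemma 2

The complete graph is trivial. Otherwise let $K_1,\ldots,K_p$ be a perfect sequence of cliques with separators $S_2,\ldots,S_p$. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. By density, it suffices to treat the Gram matrix of unit vectors $u_i\in\mathbb F^k$ of which any $k$ form a basis. For $i\in K_j\setminus S_j$ with $j\ge2$, write $u_i=\sum_{a\in S_j}\beta_{ia}u_a$.

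Take orthonormal vectors $z_1,\ldots,z_q$ orthogonal to $\mathbb F^k$, and define successively

$$
u_i^\epsilon=u_i+\epsilon z_i\quad(i\in K_1),\qquad u_i^\epsilon=\sum_{a\in S_j}\beta_{ia}u_a^\epsilon+\epsilon z_i\quad(i\in K_j\setminus S_j).
$$

Their Gram matrix $\Sigma$ satisfies $B^*\Sigma B=\operatorname{diag}(\Sigma_{K_1},\epsilon^2I)$. Here $B$ is unit triangular, its columns indexed by $K_1$ are coordinate vectors, and every other column is supported on a clique. Thus $\Sigma^{-1}=B\operatorname{diag}(\Sigma_{K_1}^{-1},\epsilon^{-2}I)B^*$ vanishes at nonadjacent pairs. Rescale $\Sigma$ to unit diagonal and let $\epsilon\to0$. ∎

### Proof of Proposition 2

Put

$$
\varepsilon(r)=\min\big[\,qr^{-3},\ \{r^{-1}\log(2+qr^{-5/2})\}^{1/2}\big].
$$

We first show that, for an absolute constant $c$, every $k\ge3$ and every Hermitian $A$ with zero diagonal,

$$
\max_{R\in\mathcal R_k}\operatorname{tr}(AR)\ge\{1-c\,\varepsilon(k)\}\max_{R\in\mathcal E}\operatorname{tr}(AR). \tag{S3}
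$$

The proof is the same over both fields.

*Step 1: duality.* Assume $A\ne0$ and scale it so that the maximum over $\mathcal E$ is $1$. Semidefinite duality gives a diagonal $D$ with $Z=D-A\succeq0$ and $\operatorname{tr}Z=1$. Then $\operatorname{tr}(AR)=1-\operatorname{tr}(ZR)$ on $\mathcal E$.

For an $r\times q$ matrix $U$ whose columns satisfy $\|u_i\|\le1$, define

$$
d_i=1-\|u_i\|^2,\qquad \Phi(U)=\|UZ^{1/2}\|_F+\Big(\sum_iZ_{ii}d_i\Big)^{1/2}.
$$

The matrix $Y=U^*U+\operatorname{diag}(d_i)$ lies in $\mathcal R_r$. Indeed, it is the expected Gram matrix of unit vectors along the $u_i$, multiplied by independent signs with means $\|u_i\|$. Also $\operatorname{tr}(ZY)\le\Phi(U)^2$.

By F2, an extreme maximizer over $\mathcal E$ supplies a $U$ with $\Phi(U)=0$ and $r^2\le2q$. We show that whenever $r\ge4$ and $r^2\le2q$, the number of rows can be reduced to at most $3r/4$ while $\Phi$ increases by $\lesssim\varepsilon(r)^{1/2}$.

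*Step 2: the walk.* The quadratic form $\mu\mapsto\|U\operatorname{diag}(\mu)Z^{1/2}\|_F^2$ on $\mathbb R^q$ has trace at most $1$. Let $\mathcal W$ be spanned by its $\lfloor r^2/16\rfloor$ leading eigenvectors. Then

$$
\|U\operatorname{diag}(\mu)Z^{1/2}\|_F^2\le16r^{-2}\|\mu\|^2\qquad(\mu\perp\mathcal W). \tag{S4}
$$

Fix $t\ge0$. We construct a continuous martingale $H$ of Hermitian $r\times r$ matrices, starting at zero. Put $h_i=u_i^*Hu_i$. An index $i$ is *flagged* from the first time that $|h_i|\ge t$. The *free space* is the orthogonal complement of the eigenspaces of $H$ for $\pm1$. Let $\mathcal L$ be the real vector space of Hermitian matrices $X$ such that

1. the range of $X$ lies in the free space;
2. $\operatorname{tr}(XUZU^*)=0$;
3. the vector with entries $u_i^*Xu_i$ at flagged indices, and zero elsewhere, is orthogonal to $\mathcal W$.

Move $H$ by standard Brownian motion in $\mathcal L$, for the Frobenius inner product, until another index is flagged or another eigenvalue reaches $\pm1$. Then recompute $\mathcal L$ and continue. There are at most $q+r$ such changes, and $-I\preceq H\preceq I$ throughout. Stop at the first time $\tau$ when the free space has dimension at most $r/2$.

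Before $\tau$,

$$
\dim\mathcal L\ge r^2/8+r/4-1-r^2/16\ge r^2/16 .
$$

The drift of $\|H\|_F^2$ is $\dim\mathcal L$, and $\|H\|_F^2\le r$. Hence $\mathbb E\tau\le16/r$. With $\tau_0=64/r$ we obtain $\operatorname{pr}(\tau>\tau_0)\le1/4$.

Evaluate the process at time $\tau\wedge\tau_0$. Let $\mu_i$ be the change in $h_i$ since $i$ was flagged, and zero if it was not flagged. Then $|h_i-\mu_i|\le t$, and $\mu\perp\mathcal W$ by the third constraint. The quadratic variation of $h_i$ grows at rate at most $1$, so $i$ is flagged with probability at most $2\exp\{-t^2/(2\tau_0)\}$. Therefore

$$
\mathbb E\mu_i^2\le\beta:=128r^{-1}\exp(-rt^2/128).
$$

By Markov's inequality, some outcome satisfies

$$
\tau\le\tau_0,\qquad \|\mu\|^2\le4q\beta,\qquad \sum_iZ_{ii}\mu_i^2\le4\beta. \tag{S5}
$$

After changing the signs of $H$ and $\mu$ if necessary, at least $r/4$ eigenvalues of $H$ equal $-1$.

*Step 3: repairing the diagonal.* Put $y_i=\mu_i/(1+t)$. Since $|h_i|\le1$, we have $|y_i|\le1$. Define

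$$
u_i'=(1+t)^{-1/2}(1-y_i/2)(I+H)^{1/2}u_i .
$$

These vectors lie in a space of dimension at most $3r/4$. Their squared norms are $(1-y_i/2)^2(1+y_i-b_i)$, where

$$
b_i=\frac{d_i+t-(h_i-\mu_i)}{1+t},\qquad 0\le b_i\le\min(d_i+2t,\,2).
$$

Consequently

$$
d_i'=\tfrac14y_i^2(3-y_i)+b_i(1-y_i/2)^2\ge0,\qquad (d_i')^{1/2}\le d_i^{1/2}+(2t)^{1/2}+2|\mu_i| .
$$

The second constraint gives $\|(I+H)^{1/2}UZ^{1/2}\|_F=\|UZ^{1/2}\|_F$. Since $\|I+H\|\le2$,

$$
\|U'Z^{1/2}\|_F\le\|UZ^{1/2}\|_F+\|U\operatorname{diag}(\mu)Z^{1/2}\|_F .
$$

Combining these bounds with (S4), (S5) and $r^2\le2q$ gives

$$
\Phi(U')-\Phi(U)\lesssim\{t+qr^{-3}\exp(-rt^2/128)\}^{1/2}.
$$

The better of the choices $t=0$ and $t^2=128r^{-1}\log(2+qr^{-5/2})$ makes this $\lesssim\varepsilon(r)^{1/2}$.

*Step 4: iteration.* Repeat the reduction while $r>k$. The values of $r$ decrease geometrically, and $r^{1/2}\varepsilon(r)$ is nonincreasing in $r$. The total increase in $\Phi$ is therefore $\lesssim\varepsilon(k)^{1/2}$. This proves (S3).

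Now let $k\ge c_2\kappa(q,\delta)$ with $c_2\ge3$. Since $\kappa\ge1$, we have $k\ge3$. If the third term attains the minimum in (1), then $\mathcal R_k=\mathcal E$ by F2. If the second does, then $\varepsilon(k)\le\delta/c_2^3$. If the first does, then $k\ge\delta^{-2}$, so $qk^{-5/2}\le q\delta^5$ and $\varepsilon(k)\le\delta/c_2^{1/2}$. In the last two cases $c\,\varepsilon(k)\le\delta/2$ for large $c_2$. Then (S3) says that the support function of $\mathcal R_k$ dominates that of $\mathcal E_{\delta/2}$. ∎

### Proof of Lemma 3

Put $\eta=1/5000$, $m=q+2|E|$ and $\alpha=c_0(1+\eta^{-4})$. We shall take $c_0$ so small that $\alpha$ is small. By norm duality,

$$
\|R^{1/2}V\|_*=\max\{\operatorname{Re}\operatorname{tr}(V^{\mathrm T}R^{1/2}O):O\in\mathbb C^{q\times n},\ \|O\|\le1\}. \tag{S6}
$$

We construct a small net for all the matrices $R^{1/2}O$ with $R\in\mathcal M_G$.

*Step 1: conditioning on few vertices.* Start from $S=R$. While $\|S\|>\eta^2q/n$, choose $i$ with $S_{ii}>0$ maximizing $\|Se_i\|^2/S_{ii}$, and replace $S$ by $S-Se_ie_i^{\mathrm T}S/S_{ii}$. The trace falls by this maximum, which is at least

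$$
\|S\|_F^2/\operatorname{tr}S>\eta^4q/n^2 .
$$

So the set $J$ of chosen indices has size at most $n^2/\eta^4$.

At the end $S=R^{1/2}(I-P)R^{1/2}$, where $P$ projects onto the columns of $R^{1/2}$ indexed by $J$. Thus $B=R^{1/2}PO$ satisfies

$$
\|B\|_F\le q^{1/2},\qquad \|R^{1/2}O-B\|_F\le(n\|S\|)^{1/2}\le\eta q^{1/2}.
$$

Moreover, $R^{-1}B$ vanishes outside the rows in $J$.

*Step 2: a degree bound.* Let $K$ range over the invertible complex matrices, not necessarily Hermitian, that vanish at nonadjacent pairs. Let $M$ range over the complex $q\times n$ matrices supported on the rows in $J$. Let $X_J\subset\mathbb C^{qn}$ be the Zariski closure of the image of $(K,M)\mapsto K^{-1}M$. It contains $B$, it is irreducible, and its dimension satisfies

$$
s\le m+n^3/\eta^4\le\alpha qn .
$$

We claim that $\deg X_J\le\binom{qn}s$. This is clear if $s=0$. Otherwise choose a point where the differential of the map has rank $s$. Through that point take an $s$-dimensional affine space $\Pi$ of pairs $(K,M)$ on which this differential is injective. The restriction to $\Pi$ is dominant, so it has finite nonempty fibres over a dense Zariski open subset of $X_J$. A generic affine space $\Lambda\subset\mathbb C^{qn}$ of codimension $s$ meets $X_J$ in $\deg X_J$ points, all in that subset.

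On $\Pi\times\Lambda$ consider the $qn$ equations $KB=M$. Their solutions with $\det K\ne0$ are finite in number, and there are at least $\deg X_J$ of them. They are isolated among all solutions, because $\det K\ne0$ is an open condition. Each equation has degree at most one in $(K,M)$ and at most one in $B$. The claim follows from F3.

*Step 3: the net.* Take a maximal $\eta q^{1/2}$-separated subset of $\{B\in X_J:\|B\|_F\le q^{1/2}\}$. The balls of radius $\eta q^{1/2}/2$ about its points are disjoint. By F4, its size is at most

$$
\deg(X_J)(1+2/\eta)^{2s}\le(e/\alpha)^{\alpha qn}(3/\eta)^{2\alpha qn}.
$$

There are at most $2^q\le e^{\alpha qn}$ sets $J$. For small enough $c_0$, the union $\mathcal N$ of these subsets therefore has $\log|\mathcal N|\le\eta^2qn$. Every $R^{1/2}O$ lies within $2\eta q^{1/2}$ of $\mathcal N$.

*Step 4: choosing $V$.* Let the blocks of $V$ be the orthogonal polar factors $O_l$ of independent standard Gaussian $n\times n$ matrices $\Gamma_l$. Orthogonal invariance gives $\mathbb E(\Gamma_l\mid O_l)=aO_l$, where $a=\mathbb E\|\Gamma_l\|_*/n$. The expected sums of the second and fourth powers of the singular values are $n^2$ and $n^2(2n+1)$. Hölder's inequality then gives $a^2\ge n/3$.

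By Jensen's inequality, $\operatorname{Re}\operatorname{tr}(V^{\mathrm T}B)$ is centred sub-Gaussian with variance proxy $3q/n$ for each $B\in\mathcal N$. Since $\|V\|_F\le q^{1/2}$, equation (S6) gives

$$
\mathbb E\sup_{R\in\mathcal M_G}\|R^{1/2}V\|_*\le2\eta q+\{6(q/n)\log|\mathcal N|\}^{1/2}\le5\eta q=q/1000 .
$$

Some realization of $V$ satisfies this bound. ∎

### Proof of Proposition 3

Write $\kappa=\kappa(q,\delta)$ and $n=\lfloor c_3\kappa\rfloor$, where $c_3\le\min(c_0^{1/2},1/48)$ is a small absolute constant. We show that

$$
q+2|E|>c_0qn. \tag{S7}
$$

This suffices. The hypothesis applied to $\delta I+(1-\delta)11^{\mathrm T}$ shows that $G$ is connected, so $|E|\ge q/2$. Then (S7) gives $c_0c_3q\kappa\le2q+2|E|\le6|E|$.

Suppose that (S7) fails. Then $n\ge2$ and Lemma 3 applies.

*Step 1: parameters.* Put

$$
\gamma=\max(1.9\delta,\,n^{-1/2})\le0.95,\qquad \rho=\exp(-2\gamma^2n)/3600 .
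$$

The sets $\{x\in S^{n-1}:x^{\mathrm T}Hx\ge0\}$, for real symmetric $H$, have Vapnik–Chervonenkis dimension at most $n^2$. By F5 there are points $x_1,\ldots,x_N\in S^{n-1}$, with $n\le N\lesssim n^2\rho^{-2}$, such that each of these sets with uniform measure at least $\rho$ contains at least $\rho N/2$ of the points.

We claim that

$$
\frac qN\gtrsim c_3^{-2},\qquad \frac{q\rho\gamma^2}{N\delta}\gtrsim c_3^{-2}, \tag{S8}
$$

with implied constants independent of $c_3$. Put $y=q\delta^5$. Since $\gamma^2n\le1+4c_3\log(2+y)$, we have $\rho^{-3}\lesssim(2+y)^{1/2}$. It is therefore enough that $q/n^2$ and $q\gamma^2/(n^2\delta)$ are both $\gtrsim c_3^{-2}(2+y)^{1/2}$. If $y\le1$, the first is at least $c_3^{-2}$ and the second is at least $q/(n^3\delta)\ge c_3^{-3}$. If $y>1$, both are at least

$$
q\delta/n^2\ge c_3^{-2}\,y/\log^2(2+y).
$$

This proves (S8). In particular $N\le q/2$ for small $c_3$.

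*Step 2: an affine functional.* Take $V$ from Lemma 3. It has $q_1\in[q/4,q/2]$ nonzero rows, and $V^{\mathrm T}V=(q_1/n)I$. Partition the remaining vertices into $N$ groups, each of size at least $q/(4N)$. Label vertex $i\le q_1$ by the $i$th row $v_i$ of $V$, and label every vertex in group $l$ by $x_l$. Let $R_0$ be the Gram matrix of the labels. It is a real correlation matrix.

For $R=U^*U\in\mathcal E$, put $T=(n/q_1)UV$, and let $\bar u_l$ be the average of the columns of $U$ in group $l$. Define

$$
W(R)=\Big(1-\frac{\|T\|_F^2}n\Big)+\frac q{32N^2}\sum_{l=1}^N\|\bar u_l-Tx_l\|^2 .
$$

This depends only on $R$, and is affine in $R$. The first term equals $q_1^{-1}\sum_{i\le q_1}\|u_i-Tv_i\|^2$, so both terms are nonnegative.

For $R_0$ we may take the labels as the columns of $U$. Then $T=I$ and $W(R_0)=0$. For $R=I$, each summand is at most $4N/q+n/q_1\le8N/q$, so $W(I)\le5/4$. Hence

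$$
W\{\delta I+(1-\delta)R_0\}\le5\delta/4 .
$$

We reach a contradiction by proving that $W\ge3\delta/2$ on $\mathcal M_G$, and so on $\mathcal H_G$.

*Step 3: the bound on $\mathcal M_G$.* Let $R\in\mathcal M_G$ and $U=R^{1/2}$. We may assume that $\|T\|_F^2>n(1-3\delta/2)$. Put $\Theta=\operatorname{Re}(T^*T)$, so that $\|Tx\|^2=x^{\mathrm T}\Theta x$ for real $x$. Lemma 3 gives

$$
\operatorname{tr}\Theta^{1/2}\le\|\operatorname{Re}T\|_*+\|\operatorname{Im}T\|_*\le2\|T\|_*\le n/125 .
$$

Thus at least $24n/25$ eigenvalues of $\Theta$ are at most $1/25$. Let $P$ project onto their eigenvectors. Put $H=\Theta-(1+\gamma/10)I$ and let $g\sim N(0,I-\gamma P)$. Since $\delta\le\gamma/1.9$,

$$
\mathbb E(g^{\mathrm T}Hg)=\operatorname{tr}H-\gamma\operatorname{tr}(PH)\ge n\{-3\delta/2-\gamma/10+(24/25)^2\gamma\}>0 .
$$

A centred Gaussian quadratic form $Y$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. If $Y\not\equiv0$, the Cauchy–Schwarz and Hölder inequalities give

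$$
\operatorname{pr}(Y\ge0)\ge\frac{(\mathbb E|Y|)^2}{4\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\mathbb EY^4}\ge\frac1{60}.
$$

Hence $\operatorname{pr}(g^{\mathrm T}Hg\ge0)\ge1/60$.

The density of $g$ relative to $N(0,I)$ has second moment $(1-\gamma^2)^{-\operatorname{rank}(P)/2}\le\exp(2\gamma^2n)$. By Cauchy–Schwarz, the cone $\{x:x^{\mathrm T}Hx\ge0\}$ has standard Gaussian measure at least $\rho$. This is also its uniform measure on the sphere.

So at least $\rho N/2$ indices $l$ satisfy $\|Tx_l\|\ge(1+\gamma/10)^{1/2}\ge1+\gamma/21$. The unit diagonal of $R$ forces $\|\bar u_l\|\le1$. Therefore

$$
W(R)\ge\frac q{32N^2}\cdot\frac{\rho N}2\cdot\Big(\frac\gamma{21}\Big)^2 .
$$

By (S8), this is at least $3\delta/2$ when $c_3$ is small enough. ∎

### Proof of Theorem 1

*Part (a).* Lemma 2 and Proposition 2 give $\mathcal E_{\delta/2}\subset\mathcal H_G$ over both fields. The compact set $\mathcal E_\delta$ lies in the interior of $\mathcal E_{\delta/2}$. Proposition 1 applies.

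*Part (b).* List the graphs with fewer than $c_1q\kappa(q,\delta)$ edges as $G_0,\ldots,G_{L-1}$. Proposition 3 gives real matrices $R_l\in\mathcal E_\delta\setminus\mathcal H_{G_l}$. Define a radial coherence by

$$
R(\omega)=R_{j\bmod L}\qquad\text{for }3\cdot4^{j-1}\le\|\omega\|\le5\cdot4^{j-1},\quad j\ge1 .
$$

Extend it as a constant on $\|\omega\|\le3$, and interpolate linearly in $\|\omega\|$ between the annuli. With the prescribed marginals this defines an isotropic $w\in\mathcal P(\delta)$.

By Lemma 1, the event $\{\hat R_j-R_{j\bmod L}\to0\}$ has probability one under $w$. Under a stationary graphical Matérn process on $G_l$, the averages in Lemma 1 lie in $\mathcal H_{G_l}$. Almost surely, every limit point of $\hat R_j$ then lies in that closed set. Since $R_l$ does not, the event has probability zero. ∎

### Proof of Theorem 2

Put $r=\lfloor q^{1/2}\rfloor$. If $G$ is decomposable with all separators of size at least $r$, then F2 and Lemma 2 give $\mathcal H_G=\mathcal E$. Proposition 1 shows that $G$ is lossless.

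Now let $G$ be any graph in which a set $S$ with $|S|<r$ separates $i$ from $j$. For $R\in\mathcal M_G$, the Schur complement of $R_S$ is the inverse of the block of $R^{-1}$ outside $S$. Its $(i,j)$ entry is therefore zero. So the minor of $R$ with rows $S\cup\{i\}$ and columns $S\cup\{j\}$ vanishes on the closure of $\mathcal M_G$.

Consider vectors $u_1,\ldots,u_q\in\mathbb C^r$. For some choice, this minor of their Gram matrix is nonzero: take the vectors indexed by $S\cup\{i\}$ orthonormal and $u_j=u_i$. For some choice, the $u_lu_l^*$ span the Hermitian matrices, since $r^2\le q$. Each property fails only on a proper real algebraic subset, so generic vectors have both. Normalizing the vectors preserves both properties.

By F2, their Gram matrix $R_1$ is then an extreme point of $\mathcal E$ outside the closure of $\mathcal M_G$. Since $\mathcal H_G$ is the convex hull of that closure, $R_1\notin\mathcal H_G$. Hence $R_2=\delta I+(1-\delta)R_1\notin\mathcal H_G$ for small $\delta>0$.

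The coherence $\operatorname{Re}R_2+\mathrm i\tanh(\omega_1)\operatorname{Im}R_2$ is a convex combination of $R_2$ and $\bar R_2$, so it defines a process in $\mathcal P(\delta)$. For this process Lemma 1 gives $\hat R_j\to R_2$ almost surely. As in the proof of Theorem 1(b), $G$ cannot reproduce it.

Every separator of a decomposable graph separates two vertices, so this also proves the stated equivalence. A lossless graph must have minimum degree at least $r$, and the band graph of width $r$ is lossless. These facts give the two edge bounds. ∎

### Proof of Corollary 1

By comparison of support functions, the inequality holds for all $A$ exactly when $\mathcal E_\delta\subset\mathcal R_k$ for the real versions. Proposition 2 gives the upper bound on $k$. If the inclusion holds, Lemma 2 shows that the band graph of width $k$ satisfies the hypothesis of Proposition 3. It has at most $qk$ edges, so $k\ge c_1\kappa(q,\delta)$. ∎
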